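# Focus and Dilution Beyond Linearization: The First Cycle of Attention from Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lin, Xu and Luo (2026) described a focus–dilution cycle in a one-layer Transformer trained on Markov data, and explained its stages by separate linearizations. We analyze the first cycle for the full nonlinear gradient flow from small Gaussian initialization. For every positive non-uniform stationary distribution, we prove condensation and focus, with explicit transition times and a uniform error bound. For their data model, with one frequent token and nearly equiprobable rare tokens, we prove that the focus is undone and then reversed once the persistence of the chain exceeds an explicit threshold. Some threshold is necessary: for weak persistence, attention focuses monotonically although the linearized mass redistribution still takes place. Finally, for every vocabulary size at least three, the sign of an explicit number determines the next stage. If it is positive, any small asymmetry opens a new embedding direction at a computed time. If it is negative, the rare tokens separate within the rank-one manifold, even for perfectly symmetric data.

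## 1. Introduction

Attention is not learned monotonically. It can first concentrate on a few tokens and later spread out again (Tian et al., 2024). Chen et al. (2026) isolated this behavior in a one-layer Transformer whose embedding, query, key and output matrices are all trained on Markov data. They distinguish four stages: condensation, focus, dilution, and the emergence of a new direction.

To our knowledge theirs is the strongest analysis of this cycle. It follows the nonlinear flow up to a neighborhood of the unigram saddle, and is local from there on. Their focus theorem (Thm. 3.5) assumes equiprobable rare tokens and entry into an $O(\varepsilon)$-neighborhood of that saddle. Their dilution theorem (Thm. 3.7) shows that an embedding contrast grows in a linearized system, but not that an attention weight decreases. Their last theorem (Thm. 3.9) treats three tokens. Under a non-degeneracy condition, it finds an unstable eigenvalue at an approximate critical point, which the flow is not shown to approach.

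In this work, we follow one trajectory through all of these stages. As the initialization scale tends to zero, it tracks a chain of connecting orbits. The first orbit ends at a unigram model. The second carries both focus and dilution. For equiprobable rare tokens we show that it stays bounded and ends at a point that fits the two-state lumped chain exactly. This endpoint gives a criterion for dilution. Its attention is not saturated, and this can create an instability that is absent from the earlier picture.

**Our contributions.**

1. We prove condensation and focus for every positive non-uniform stationary distribution, with no assumption on the trajectory (Theorem 3.2).
2. We prove dilution of the attention weights themselves above an explicit threshold, and its absence for weak persistence (Theorem 3.4).
3. We prove that the flow creates a new direction at a computed time, for every vocabulary size $d\ge3$, when an explicit number $\Delta$ is positive. We also prove what happens instead when $\Delta<0$ (Theorem 3.6).

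## 2. Preliminaries

### 2.1 Basic notations

Norms are Euclidean or Frobenius unless marked otherwise. We write $s_2$ for the second singular value and $\operatorname{Var}(x)=\operatorname{diag}(x)-xx^\top$. The relation $x\approx y$ means $\|x-y\|=O(\varepsilon^\nu)$ as $\varepsilon\to0$, for some $\nu>0$. Constants may depend on the data, the dimensions and the Gaussian sample, but never on $\varepsilon$.

### 2.2 Markov data generation

We use the setting of Chen et al. (2026). The transition matrix on $d\ge2$ tokens is
$$P=\lambda I+(1-\lambda)\mathbf 1\pi^\top,\qquad 0<\lambda<1,$$
where $\pi$ is a positive, non-uniform probability vector. We call $\lambda$ the persistence. Their data model is the special case
$$\pi(\delta)=\Big(p,\frac qn,\dots,\frac qn\Big)^\top+\delta c,\qquad n=d-1,\quad q=1-p,\quad \frac1d<p<1.\tag{1}$$
Here $\delta\ge0$ is small and $c$ is a fixed vector in $\mathcal Z=\{x:x_1=0,\ \mathbf 1^\top x=0\}$.

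### 2.3 One-layer transformer

The parameters are $W_0\in\mathbb R^{d\times m}$, $W_1\in\mathbb R^{m\times d}$ and $W_Q,W_K\in\mathbb R^{m\times m}$. Put $M=W_0W_1$ and $\Phi=W_0W_QW_K^\top W_0^\top$. In the population and long-context limit, query token $i$ has attention and prediction rows
$$\mathbb A_{ij}=\frac{\pi_je^{\Phi_{ij}}}{\sum_k\pi_ke^{\Phi_{ik}}},\qquad \mathbb P_i=\operatorname{softmax}(\mathbb A_iM).$$

### 2.4 Training objective and gradient-flow dynamics

The loss is $\mathcal L=-\sum_{i,j}\pi_iP_{ij}\log\mathbb P_{ij}$. A predictor with identical rows has loss at least $L_{\rm uni}=-\sum_j\pi_j\log\pi_j$.

Stack $W_0,W_1^\top,W_Q^\top,W_K^\top$ vertically into $\theta\in\mathbb R^{N\times m}$, where $N=2d+2m$. We study
$$\dot\theta_\varepsilon=-\nabla\mathcal L(\theta_\varepsilon),\qquad\theta_\varepsilon(0)=\varepsilon\Xi,$$
where $\Xi$ has independent standard Gaussian entries. With $E=\operatorname{diag}(\pi)(P-\mathbb P)$, the negative gradients with respect to $M$ and $\Phi$ are (Chen et al., 2026, Prop. 2.3)
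$$G=\mathbb A^\top E,\qquad H=\sum_ie_iE_iM^\top\operatorname{Var}(\mathbb A_i^\top).$$

**Proposition 2.1 (Linear structure).** The flow has the form
$$\dot\theta=S(\theta)\theta,\qquad S=\begin{pmatrix}0&F\\F^\top&0\end{pmatrix},\qquad F=\big(G,\ HW_0W_K,\ H^\top W_0W_Q\big),$$
and $S$ is a smooth function of $\theta\theta^\top$. Let $\mathcal J=\operatorname{diag}(I_d,-I_{N-d})$. Then $y^\top\mathcal Jy'$ is constant for any two solutions of $\dot y=S(\theta(t))y$. For unit vectors $\alpha,\tilde\alpha\in\mathbb R^m$, the following linear subspaces are invariant:
$$V_\alpha=\{z\alpha^\top:z=(\gamma,\beta,k_Q,k_K)\in\mathbb R^N\},\qquad \mathcal W=V_\alpha\cap\{\beta\perp\mathbf 1,\ k_Q=k_K\in\mathbb R\tilde\alpha\}.$$

On $V_\alpha$ we have $M=\gamma\beta^\top$ and $\Phi=\eta\gamma\gamma^\top$, where $\eta=k_Q^\top k_K$. Hence $\mathbb P_i=\operatorname{softmax}(\mu_i\beta^\top)$ with $\mu=\mathbb A\gamma$.

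## 3. Theoretical results

### 3.1 Idea: following the orbits between saddle points

Each plateau has the same geometry. The flow approaches a local minimum inside an invariant subspace, while a normal component of size $\varepsilon$ grows. The next lemma covers the approach, the plateau and the departure in one estimate. It adapts the escape theorem of Li, Luo and Lyu (2021), which starts next to a saddle and assumes a simple top eigenvalue.

**Lemma 3.1 (Passage through a saddle).** Let $\mathcal L\ge0$ be smooth on an orthogonal sum $V\oplus W$, with $V$ invariant under the gradient flow. Let $v(t)\to v_*$ be a trajectory in $V$. Assume that for some $\rho>0$,
$$0\le\rho\,(\mathcal L(v)-\mathcal L(v_*))\le\|\nabla\mathcal L(v)\|^2\qquad\text{for all }v\in V\text{ near }v_*.\tag{2}$$
Put $A(v)=-\nabla_w^2\mathcal L(v)$, and let $U(t)$ be the propagator of $\dot w=A(v(t))w$ from time $0$. Assume that the largest eigenvalue $\sigma$ of $A(v_*)$ is positive.

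1. The limit $U_\infty=\lim_{t\to\infty}e^{-\sigma t}U(t)$ exists and maps into the $\sigma$-eigenspace.
2. For each $x$ in that eigenspace, exactly one trajectory satisfies $\Gamma_x(t)=v_*+e^{\sigma t}x+O(e^{2\sigma t})$ as $t\to-\infty$.
3. Let $v_\varepsilon+w_\varepsilon$ be trajectories with $v_\varepsilon(0)\approx v(0)$ and $w_\varepsilon(0)/\varepsilon\approx w_0$. Put $T=\sigma^{-1}\log(1/\varepsilon)$ and $x=U_\infty w_0$. For every fixed $K$, uniformly on $[0,T+K]$,
$$v_\varepsilon(t)+w_\varepsilon(t)\approx v(t)+\Gamma_x(t-T)-v_*.$$

We apply this lemma three times. The main work is to prove that the incoming orbit converges and that $U_\infty w_0\ne0$.

### 3.2 Focus of attention

Let $h=\log\pi-\frac1d(\mathbf 1^\top\log\pi)\mathbf 1$, and define the positive rates
$$\sigma_1=\|\pi\|\,\Big\|\pi-\frac1d\mathbf 1\Big\|,\qquad \sigma_2=\frac{\lambda\|h\|}{\|\pi\|^5}\,\big(\pi^\top\operatorname{Var}(\pi)h\big)\big(\pi^\top\operatorname{Var}(\pi)\pi\big).$$
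A third rate appears in Theorem 3.6. The transition times are
$$T_k=\Big(\frac1{\sigma_1}+\dots+\frac1{\sigma_k}\Big)\log\frac1\varepsilon.$$
Let $\theta_c^1\in V_\alpha$ be the point
$$\gamma=\kappa_1\frac{\pi}{\|\pi\|},\qquad\beta=\kappa_1\frac h{\|h\|},\qquad k_Q=k_K=0,\qquad\kappa_1=\sqrt{\|h\|/\|\pi\|}.$$

**Theorem 3.2 (Condensation and focus).** Let $\pi$ be any positive non-uniform distribution. For almost every $\Xi$ there are unit vectors $\alpha,\tilde\alpha$ and trajectories $\Gamma_1,\Gamma_2:\mathbb R\to\mathcal W$ such that, for every fixed $K$,
$$\theta_\varepsilon(t)\approx\Gamma_1(t-T_1)+\Gamma_2(t-T_2)-\theta_c^1\qquad\text{uniformly on }[0,T_2+K].\tag{3}$$

1. $\Gamma_1$ runs from $0$ to $\theta_c^1$, with $W_Q=W_K=0$ throughout.
2. $\Gamma_2$ leaves $\theta_c^1$ and has $\eta>0$. Up to a time shift, its coordinates $(\gamma,\beta,\eta)$ do not depend on $\Xi$.
3. On an initial half-line of $\Gamma_2$, the ratio $(\mathbb A_{ij}/\pi_j)/(\mathbb A_{ik}/\pi_k)$ exceeds $1$ and strictly increases, for every $i$ and whenever $\pi_j>\pi_k$.

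In general the readout direction turns during condensation, from $\pi-\frac1d\mathbf 1$ to the centered log-frequencies. The two directions coincide when the rare tokens are equiprobable.

### 3.3 Dilution of attention

We now take the data (1). The probabilities of moving to token 1, from token 1 and from a rare token respectively, and the corresponding logits are
$$\tau_1=p+\lambda q,\qquad\tau_2=(1-\lambda)p,\qquad u_i^*=\log\frac{n\tau_i}{1-\tau_i}.$$

**Proposition 3.3 (Endpoint of the second orbit).** Let $\delta=0$. For every $\lambda\in(0,1)$, $\Gamma_2$ converges exponentially to a finite critical point $\theta_c^2$. At this point $\eta>0$, $\gamma=(a_*,b_*,\dots,b_*)$ with $a_*>\max(b_*,0)$, and
$$\mathbb P_1=P_1,\qquad\mathbb P_2=\dots=\mathbb P_d=\frac1n\sum_{i\ge2}P_i.$$

As $\lambda$ goes from $0$ to $1$, the quantity $u_2^*-pu_1^*$ decreases strictly from $q\log(np/q)>0$ to $-\infty$. Define $\lambda_*=\lambda_*(p,d)$ as the unique solution of
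$$u_2^*=p\,u_1^*.$$
Since $u_1^*>0$, and $u_2^*=0$ when $\tau_2=1/d$, we have $\lambda_*<1-1/(dp)$.

**Theorem 3.4 (Dilution and its threshold).**

1. Let $\lambda\ge\lambda_*$. There are deterministic $r_0,\delta_0>0$ with the following property. For $0\le\delta<\delta_0$ and almost every $\Xi$, there are $t_-<t_+$ such that, for all small $\varepsilon$ and all $i\ge2$,
$$\mathbb A_{i1}\big(\theta_\varepsilon(T_2+t_-)\big)\ge p+r_0,\qquad \mathbb A_{i1}\big(\theta_\varepsilon(T_2+t_+)\big)\le p-r_0.$$
At both times $\mathbb A_{11}\ge p+r_0$.
2. There is $\lambda_0(p,d)>0$ such that, for $\lambda<\lambda_0$ and $\delta=0$, every $\mathbb A_{i1}$ is strictly increasing along the whole of $\Gamma_2$.

Uniform attention over positions corresponds to $\mathbb A_{i1}=p$. In part 1 the rare tokens therefore acquire a preference for token 1, lose it entirely, and then avoid token 1. The margins do not shrink with $\varepsilon$.

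The linearized mass redistribution of Chen et al. (2026, Thm. 3.7) has no restriction on $\lambda$. Part 2 shows that it does not by itself imply dilution.

### 3.4 Emergence of a new direction

We first show that asymmetry of any size leaves a force normal to the rank-one manifold.

**Proposition 3.5 (No degenerate rank-one point).** Suppose that $\pi$ takes at least three distinct values. Then $G\ne0$ at every point with $\operatorname{rank}W_0\le1$ and $\mathcal L<L_{\rm uni}$. If $m\ge2$, the following holds for almost every initial point: if the trajectory is bounded and its loss falls below $L_{\rm uni}$, then it converges to a point with $\operatorname{rank}W_0\ge2$.

This force need not be the first to act. For the data (1), put $\tau=\tau_2$ and
$$\bar u=\tau u_1^*+(1-\tau)u_2^*,\qquad \Delta=\tau(u_1^*)^2+(1-\tau)(u_2^*)^2-\frac{\lambda^2}{\tau(1-\tau)}.$$

**Theorem 3.6 (The fourth stage).** Let $d\ge3$, $m\ge2$ and $c\ne0$. There is $\delta_0>0$ such that the following hold.

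1. *New direction.* Let $\Delta>0$ and $0<\delta<\delta_0$. Then $\Gamma_2$ converges to a critical point $\theta_c^2(\delta)$, at which $\sigma_3:=\|G\|_{\rm op}>0$. For almost every $\Xi$ there is a trajectory $\Gamma_3$ leaving this point such that, for every fixed $K$,
$$\theta_\varepsilon(t)\approx\Gamma_2(t-T_2)+\Gamma_3(t-T_3)-\theta_c^2(\delta)\qquad\text{uniformly on }[T_2,T_3+K].$$
Along $\Gamma_3$, both $e^{-\sigma_3t}s_2(W_0)$ and $e^{-\sigma_3t}s_2(W_1)$ have positive limits as $t\to-\infty$. As $\delta\to0$,
$$\sigma_3=\delta\,\|c\|\,\Big|1-\frac{\bar u^2}\Delta\Big|\,\frac{\sqrt{b_*^2+a_*^2/n}}{a_*-b_*}+o(\delta).\tag{4}$$
2. *Trapping.* Let $\Delta>0$ and $\delta=0$. For almost every $\Xi$, we have $\theta_\varepsilon(t_\varepsilon)\to\theta_c^2$ whenever $t_\varepsilon-T_2\to\infty$ and $\varepsilon^2t_\varepsilon\to0$.
3. *Splitting at rank one.* Let $\Delta<0$ and $0\le\delta<\delta_0$. With probability tending to one as $\varepsilon\to0$, there is a time $t\le C_0\log(1/\varepsilon)$ such that
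$$\max_{i,j\ge2}\|\mathbb P_i(t)-\mathbb P_j(t)\|\ge r_1,\qquad\sup_{s\le t}s_2(W_0(s))\le\sqrt\varepsilon.$$
The constants $C_0,r_1>0$ are deterministic and independent of $\delta$.

In part 1 the new direction reaches a size independent of $\varepsilon$ at time $T_3+O(1)$. This holds even if the leading coefficient in (4) vanishes. In part 3 the symmetry among rare tokens breaks before a new direction appears, and no asymmetry in the data is needed.

**Corollary 3.7 (A complete cycle).** Let $d\ge3$, $m\ge2$, $c\ne0$, $\lambda\ge\lambda_*$ and $\Delta>0$. Fix a small $\delta>0$. For almost every $\Xi$ and all small $\varepsilon$, the flow condenses at time $T_1+O(1)$, focuses and then dilutes at times $T_2+O(1)$, and opens a new direction at time $T_3+O(1)$. For any given $d\ge3$ and $\lambda$, both conditions hold when $p$ is close enough to $1$.

*Proof.* Combine Theorems 3.2, 3.4 and 3.6. As $p\to1$, we have $u_1^*\to\infty$ and $\tau\to1-\lambda$, while $u_2^*$ stays bounded. ∎

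## 4. Examples

The criteria can be evaluated by hand. Take $d=4$ and $p=3/4$. Then $0.11<\lambda_*<0.12$.

| $\lambda$ | $u_1^*$ | $u_2^*$ | $\Delta$ | Behavior for small $\delta>0$ |
|---|---|---|---|---|
| $1/2$ | $\log21$ | $\log(9/5)$ | about $2.6$ | focus, dilution, new direction |
| $4/5$ | $\log57$ | $\log(9/17)$ | about $-2.2$ | focus, dilution, splitting at rank one |

Thus both signs of $\Delta$ occur after dilution. The synthetic experiments of Chen et al. (2026) use Adam and strongly unequal rare frequencies, so the table makes no prediction about them.

## 5. Conclusion

In an explicit range of parameters, the nonlinear gradient flow performs a full focus–dilution cycle from random initialization. Condensation and focus occur for every positive non-uniform stationary distribution. The last two stages depend on the data: dilution needs enough persistence, and the sign of $\Delta$ decides between a new direction and a splitting at rank one.

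## Limitation

We treat the population flow and its first cycle, with the data and dimensions fixed as $\varepsilon\to0$. Theorem 3.2 and Proposition 3.5 allow general frequencies, whereas Theorems 3.4 and 3.6 use the data (1) with small $\delta$. We do not claim that $\lambda_*$ is sharp. Dilution for $\lambda_0\le\lambda<\lambda_*$, the boundary case $\Delta=0$, and later cycles remain open.

## Appendix A. Related works

**Training dynamics of attention and multi-stage analysis.** The model, the four stages, the rank-one manifold and its two-group coordinates are due to Chen et al. (2026). They also found $\sigma_1$, and the saddle $\theta_c^1$ with its rate $\sigma_2$ for equiprobable rare tokens. They construct a point with the predictions of Proposition 3.3 by treating attention as saturated. The point reached by the flow has finite $\eta$, and the response of attention there produces the negative term in $\Delta$. Chen and Luo (2025) study condensation and key–query collapse under stage assumptions. Tian et al. (2024) obtain attention that concentrates and then spreads in a joint attention–MLP model.

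**Transformers on Markov chains.** Makkuva et al. (2024) characterize gradient flow for a reduced one-layer model on binary chains. Yüksel et al. (2026) study stage-wise formation of sparse attention patterns on higher-order chains.

**Small initialization.** Limiting escape orbits appear in Li et al. (2021), Jacot et al. (2021) and Kumar and Haupt (2025). Pesme and Flammarion (2023) derive a complete saddle sequence for diagonal linear networks. The matching at an intermediate scale in Lemma 3.1 follows Li et al. The form $\mathcal J$ expresses the balancedness law of Du et al. (2018). We also use classical ideas: the Polyak–Łojasiewicz inequality (2), Alekseev's variation of constants, Levinson's construction of decaying solutions, and a Cerami–Malgrange type gradient bound at infinity.

## Appendix B. Theoretical details in Sec. 2

**Proof of Proposition 2.1.** The chain rule gives
$$\dot W_0=GW_1^\top+HW_0W_KW_Q^\top+H^\top W_0W_QW_K^\top,\qquad\dot W_1=W_0^\top G,$$
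$$\dot W_Q=W_0^\top HW_0W_K,\qquad\dot W_K=W_0^\top H^\top W_0W_Q.$$
This is $\dot\theta=S\theta$. The matrix $F$ depends smoothly on $W_0W_1$, $W_0W_Q$ and $W_0W_K$, which are blocks of $\theta\theta^\top$. Conservation follows from $S\mathcal J+\mathcal JS=0$.

The form $\dot\theta=S\theta$ shows that $V_\alpha$ is invariant. On $V_\alpha$,
$$\dot\beta=G^\top\gamma,\qquad\dot k_Q=(\gamma^\top H\gamma)k_K,\qquad\dot k_K=(\gamma^\top H\gamma)k_Q.\tag{5}$$
Since $G\mathbf 1=0$, the subspace $\mathcal W$ is invariant too. Solutions exist for all $t\ge0$, because $\|\theta(t)-\theta(0)\|^2\le t\,\mathcal L(\theta(0))$. ∎

## Appendix C. Theoretical details in Secs. 3.1–3.3

### C.1 Proof of Lemma 3.1

Invariance gives $\nabla_w\mathcal L=0$ on $V$. Hence, on bounded sets,
$$\dot v_\varepsilon=-\nabla\mathcal L(v_\varepsilon)+O(\|w_\varepsilon\|^2),\qquad\dot w_\varepsilon=A(v_\varepsilon)w_\varepsilon+O(\|w_\varepsilon\|^2).\tag{6}$$
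The matrix $J=-\nabla^2\mathcal L(v_*)$ is block diagonal, and its $V$-block is negative semidefinite by (2). Thus $J\preceq\sigma I$. If two trajectories stay within a bounded distance $r(s)$ of $v_*$ for $s\in[t_0,t]$, their separation therefore grows by a factor of at most
$$\exp\Big(\sigma(t-t_0)+C\int_{t_0}^tr(s)\,ds\Big).\tag{7}$$

**Step 1: the outgoing orbit.** Write $-\nabla\mathcal L(v_*+y)=Jy+\mathcal N(y)$, so that $\|D\mathcal N(y)\|\le C\|y\|$. For $t_0$ sufficiently negative, the map
$$y\mapsto e^{\sigma t}x+\int_{-\infty}^te^{J(t-s)}\mathcal N(y(s))\,ds$$
is a contraction on the ball $\sup_{t\le t_0}e^{-\sigma t}\|y(t)\|\le2\|x\|$. Its fixed point gives $\Gamma_x$. Two trajectories with the stated expansion differ by $O(e^{2\sigma t_0})$ at time $t_0$, so letting $t_0\to-\infty$ in (7) proves uniqueness.

The construction has three consequences that we use later.

- $\Gamma_x$ lies in every invariant subspace containing $v_*$ and $x$.
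- Multiplying $x$ by a positive number shifts time.
- On bounded time intervals, $\Gamma_x$ is continuous in a parameter on which $\mathcal L,v_*,\sigma,x$ depend smoothly, since the contraction is locally uniform.

**Step 2: stability inside $V$.** Put $\ell=\mathcal L-\mathcal L(v_*)$. Near $v_*$, (2) gives $\dot\ell\le-\rho\ell$ and $\|\dot v\|\le-\frac d{dt}2\sqrt{\ell/\rho}$. So trajectories in $V$ that start near $v_*$ stay near it, and converge at rate $e^{-\rho t/2}$ to local minima of $\mathcal L|_V$. Along them the Hessian of $\mathcal L|_V$ is at least $-Ce^{-\rho t/2}I$.

The flow $\phi_t$ on $V$ thus satisfies $\sup_{t\ge0}\|D\phi_t\|\le C$ near $v_*$, and hence on a neighborhood of the closure of $\{v(t):t\ge0\}$. While $v_\varepsilon$ stays in this neighborhood, differentiating $s\mapsto\phi_{t-s}(v_\varepsilon(s))$ yields
$$\|v_\varepsilon(t)-v(t)\|\le C\|v_\varepsilon(0)-v(0)\|+C\int_0^t\|w_\varepsilon\|^2ds.\tag{8}$$

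Also $A(v(t))-A(v_*)=O(e^{-\rho t/2})$. The forward propagators of $A(v(t))-\sigma I$ are therefore uniformly bounded. Duhamel's formula relative to $A(v_*)-\sigma I\preceq0$ shows that $e^{-\sigma t}U(t)$ converges exponentially, and that its components outside the top eigenspace tend to zero. This proves part 1.

**Step 3: bootstrap.** Let $\zeta(t)=\varepsilon e^{\sigma t}$, and let $O(\varepsilon^\nu)$ bound the initial errors. Suppose that $\|w_\varepsilon\|\le K_0\zeta$ up to time $t$, and that $\zeta(t)\le r\le1$. Then (8) gives $\|v_\varepsilon-v\|\le C(\varepsilon^\nu+K_0^2\zeta^2)$, and (6) gives
$$\|w_\varepsilon(t)\|\le C\zeta(t)\exp\big(C(\varepsilon^\nu T+K_0r+K_0^2r^2)\big).$$
Choose $K_0$ large, then $r$ small, then $\varepsilon$ small. The assumed bound improves strictly, so it holds until $\zeta=r$.

**Step 4: matching.** The vector $w_\varepsilon/\zeta$ solves the linear equation with matrix $A(v(t))-\sigma I$, up to a forcing term $O(\varepsilon^\nu+\zeta)$. Thus, for some $\rho'>0$,
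$$w_\varepsilon(t)/\zeta(t)=x+O\big(e^{-\rho't}+\varepsilon^\nu T+\zeta(t)\big).$$
Fix a small $\vartheta>0$ and let $t_1=(1-\vartheta)T$, so that $\zeta(t_1)=\varepsilon^\vartheta$. At time $t_1$, both $v_\varepsilon+w_\varepsilon$ and $\Gamma_x(\cdot-T)$ equal $v_*+\varepsilon^\vartheta x+O(\varepsilon^{2\vartheta})$. From then until $\zeta=r$, both stay within $C\zeta$ of $v_*$. By (7) they differ by $O(\varepsilon^\vartheta)$. The remaining time up to $T+K$ is bounded, so Gronwall's inequality preserves this estimate.

Finally, $v(t)\approx v_*$ for $t\ge t_1$. For $t\le t_1$ we have $v_\varepsilon+w_\varepsilon\approx v$ and $\Gamma_x(t-T)\approx v_*$. This proves part 3. ∎

### C.2 Proof of Theorem 3.2

**Step 1: the first orbit.** At the origin, $F=(\pi(\pi-\frac1d\mathbf 1)^\top,0,0)$. So $S_0=S(0)$ has simple eigenvalues $\pm\sigma_1$ and a kernel of dimension $N-2$. Its top eigenvector is
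$$y_1=\frac1{\sqrt2}\Big(\frac\pi{\|\pi\|},\ \frac{\pi-\frac1d\mathbf 1}{\|\pi-\frac1d\mathbf 1\|},\ 0,\ 0\Big).$$
Put $\alpha=\Xi^\top y_1/\|\Xi^\top y_1\|$. Lemma 3.1 with $V=\{0\}$ and $x=y_1y_1^\top\Xi$ gives $\theta_\varepsilon(t)\approx\Gamma_1(t-T_1)$ on $[0,T_1]$. Its proof also gives $\|\theta_\varepsilon(t)\|\le Ce^{\sigma_1(t-T_1)}$ there.

Let $V^0=V_\alpha\cap\{k_Q=k_K=0\}$. On $V^0$ we have $G=\pi(\pi^\top-\mathbb P_1)$. So $\Gamma_1$ lies in the invariant subspace where $\gamma=g\pi/\|\pi\|$ and $\beta\perp\mathbf 1$. Conservation of $\mathcal J$ gives $g^2=\|\beta\|^2$. On $V^0$ the loss is
$$\log\sum_je^{\chi_j}-\pi^\top\chi,\qquad\chi=(\pi^\top\gamma)\Big(I-\frac1d\mathbf 1\mathbf 1^\top\Big)\beta.$$
As a function of $\chi\in\mathbf 1^\perp$, it is coercive, has positive definite Hessian, and is minimized at $h$.

Since $\|\chi\|=\|\pi\|g^2$ on $\Gamma_1$, the orbit is bounded. Its loss is decreasing and below $\mathcal L(0)$, so $g>0$, and $g$ is bounded away from $0$ for $t\ge0$. Every limit point is critical, and $\dot\beta=0$ forces $\chi=h$. Hence $\Gamma_1\to\theta_c^1$. The map $(\gamma,\beta)\mapsto\chi$ is a submersion at $\theta_c^1$, so (2) holds on $V^0$.

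**Step 2: the small components at time $T_1$.** Write $\theta^\perp=\theta(I-\alpha\alpha^\top)$, and let $\Pi_0$ project onto $\ker S_0$. The matrix $Y_\varepsilon(t)=\theta_\varepsilon^\perp(T_1+t)/\varepsilon$ satisfies, for $-T_1\le t\le0$,
$$Y_\varepsilon(t)=e^{S_0(T_1+t)}\Xi^\perp+\int_{-T_1}^te^{S_0(t-s)}\big[S(\theta_\varepsilon(T_1+s))-S_0\big]Y_\varepsilon(s)\,ds.$$
Since $y_1^\top\Xi^\perp=0$, the first term is $\Pi_0\Xi^\perp+O(e^{-\sigma_1(T_1+t)})$. On bounded sets,
$$\|S(\theta)-S(\theta')\|\le C(\|\theta\|+\|\theta'\|)\|\theta-\theta'\|.$$
So the integral kernel is $O(e^{\sigma_1s})$. It changes by $O(\varepsilon^\nu)$ if $\theta_\varepsilon(T_1+s)$ is replaced by $\Gamma_1(s)$.

For $y_0\in\ker S_0$, let $y$ be the bounded solution on $(-\infty,0]$ of
$$y(t)=y_0+\int_{-\infty}^te^{S_0(t-s)}[S(\Gamma_1(s))-S_0]\,y(s)\,ds.$$
It exists by Picard iteration, solves $\dot y=S(\Gamma_1)y$, and tends to $y_0$ at $-\infty$. Define $\mathcal K_1y_0=y(0)$. Gronwall's inequality, applied to $Y_\varepsilon$ and then to the difference of the two equations, gives
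$$Y_\varepsilon=O(1),\qquad Y_\varepsilon(0)=\mathcal K_1\Pi_0\Xi^\perp+O\big((\varepsilon^\nu+\varepsilon)T_1\big).$$

The pair $(W_Q,W_K)/\varepsilon$ solves a linear equation with coefficient $W_0^\top HW_0$. On $\Gamma_1$ this coefficient is $(\gamma^\top H\gamma)\alpha\alpha^\top$, which decays exponentially at $-\infty$. The two coefficients differ by $O(\varepsilon^\nu T_1)$ in $L^1$. So at time $T_1$ the pair is $\approx$ a limit independent of $\varepsilon$. In this limit, $k_Q+k_K=(W_Q+W_K)^\top\alpha$ is a positive multiple of $(\Xi_Q+\Xi_K)\alpha$, where $\Xi_Q,\Xi_K$ are the last two blocks of $\Xi$. This vector is almost surely nonzero. Let $\tilde\alpha$ be its direction.

**Step 3: the second orbit.** Apply Lemma 3.1 from time $T_1$, with $V=V^0$ and $v=\Gamma_1$. The normal linearization consists of $\dot\theta^\perp=S(v)\theta^\perp$ and the last two equations of (5).

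At $\theta_c^1$ we have $E=\lambda\operatorname{Var}(\pi)$ and $G=0$. Hence $S=0$, and
$$\gamma^\top H\gamma=\lambda\,(\gamma^\top\operatorname{Var}(\pi)\beta)\,(\gamma^\top\operatorname{Var}(\pi)\gamma)=\sigma_2.$$
This is positive because
$$\pi^\top\operatorname{Var}(\pi)h=\frac12\sum_{i,j}\pi_i\pi_j(\pi_i-\pi_j)(\log\pi_i-\log\pi_j)>0.$$
Along $\Gamma_1$ the normal propagator multiplies $k_Q+k_K$ by $\exp\int\gamma^\top H\gamma$, and the integrand tends exponentially to $\sigma_2$. Thus $U_\infty w_0$ is a positive multiple of $(0,0,\tilde\alpha,\tilde\alpha)\alpha^\top$. This gives (3) and parts 1 and 2, where $\eta$ never vanishes by (5).

The logarithm of the ratio in part 3 is $\eta\gamma_i(\gamma_j-\gamma_k)$. As $t\to-\infty$, we have $\dot\eta/\eta\to2\sigma_2$, $\dot\gamma\to0$ and $\gamma\to\kappa_1\pi/\|\pi\|$. Part 3 follows. ∎

For the fourth stage we must know which normal directions survive the first two plateaus. Write $\Gamma_k(t)=z_k(t)\alpha^\top$.

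**Lemma C.1 (Surviving directions).** We have $\theta_\varepsilon^\perp=O(\varepsilon)$ on $[0,T_2+K]$, and $\theta_\varepsilon^\perp(T_2)/\varepsilon\approx\mathcal K_2\Pi_0\Xi^\perp$. The linear map $\mathcal K_2:\ker S_0\to\mathbb R^N$ is determined by $\Gamma_1$ and $\Gamma_2$, and
$$\operatorname{ran}\mathcal K_2+\mathbb Rz_2(0)=\{y:z_2(0)^\top\mathcal Jy=0\}.\tag{9}$$

*Proof.* The solutions $y$ of Step 2 are bounded at $-\infty$, while $z_1\to0$ there. By conservation, all of them, and $z_1$ itself, are $\mathcal J$-orthogonal to $z_1$. Their limits at $-\infty$ show that together with $z_1$ they span a space of dimension $N-1$. So (9) holds with index $1$ in place of $2$.

Since $S(\theta_c^1)=0$, both $S(\Gamma_1(t))$ and $S(\Gamma_2(-t))$ decay exponentially as $t\to\infty$. Let $\mathcal T$ be the propagator of $\dot y=Sy$ along $\Gamma_1$ on $[0,\infty)$, followed by that along $\Gamma_2$ on $(-\infty,0]$. It preserves $\mathcal J$ and sends $z_1(0)$ to $z_2(0)$.

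By (3), $\theta_\varepsilon\approx\Gamma_1(\cdot-T_1)$ on the first half of $[T_1,T_2]$, and $\theta_\varepsilon\approx\Gamma_2(\cdot-T_2)$ afterwards. The interval has logarithmic length. So $\int_{T_1}^{T_2+K}\|S(\theta_\varepsilon)\|\,dt=O(1)$, and the true propagator over $[T_1,T_2]$ is $\approx\mathcal T$. Take $\mathcal K_2=\mathcal T\mathcal K_1$. ∎

### C.3 Proofs of Proposition 3.3 and Theorem 3.4

Let $\delta=0$. The loss is invariant under permutations of the rare tokens, so $\Gamma_2$ lies in the subspace that they fix. There, write $\gamma=(a,b,\dots,b)$, $D=a-b$ and $B=\beta_1-\beta_2$. For $i=1,2$, put
$$\xi_i=\mathbb A_{i1}=\frac{pe^{\eta\gamma_iD}}{pe^{\eta\gamma_iD}+q},\qquad\mu_i=b+\xi_iD,\qquad u_i=B\mu_i,\qquad\omega_i=\eta D^2\xi_i(1-\xi_i).$$
The loss equals
$$f(u)=p\big[\log(e^{u_1}+n)-\tau_1u_1\big]+q\big[\log(e^{u_2}+n)-\tau_2u_2\big].$$
This function is coercive, has positive definite Hessian, and is minimized at $u^*$.

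Consider three variations of $\theta$: scaling $\beta$, scaling $k_Q$, and moving $\gamma$ with velocity $\|\gamma\|_\infty\mathbf 1$. Each has speed at most $\sqrt d\,\|\theta\|$. They move $u$ with velocities
$$v^{(1)}=u,\qquad v^{(2)}=B(a\omega_1,\ b\omega_2),\qquad v^{(3)}=B\|\gamma\|_\infty(1+\omega_1,\ 1+\omega_2).$$
These vectors span the plane uniformly, even for unbounded parameters.

**Lemma C.2 (Uniform spanning).** For every $C>0$ there is $\nu>0$ with the following property. If $\eta,B,D>0$, $|u_1|,|u_2|\le C$ and $u_1-u_2\ge1/C$, then $\max_k|R\cdot v^{(k)}|\ge\nu\|R\|$ for all $R\in\mathbb R^2$.

*Proof.* Replacing $(\gamma,B,\eta)$ by $(\sqrt\eta\,\gamma,B/\sqrt\eta,1)$ leaves each $v^{(k)}$ unchanged, so assume $\eta=1$. Replacing $(a,b,p)$ by $(-b,-a,q)$ swaps the coordinates of each $v^{(k)}$, up to an overall sign, and preserves the hypotheses. So, allowing any $p\in(0,1)$, we may assume $a\ge|b|$.

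Since $u_1-u_2=BD(\xi_1-\xi_2)$, we have $2Ba\ge BD\ge1/C$. Also $Ba\le|u_1|+BD\le(C^2+1)BD$. Thus $D$ is comparable to $a$.

Suppose the lemma fails along a sequence, with unit vectors $R$. Pass to a subsequence on which $R$ and $u$ converge, and on which $a,D,\omega_1,\omega_2$ converge in $[0,\infty]$. In the limit $R\cdot u=0$. Since $Ba$ is bounded below, we also have
$$R\cdot(1+\omega_1,1+\omega_2)\to0.\tag{10}$$

*Case $a\to0$.* Then $\omega_i\to0$. So $R$ is orthogonal to both $(1,1)$ and $u$, contradicting $u_1>u_2$.

*Case of a finite positive limit.* Then $D$, $\omega_i$ and $B=(u_1-u_2)/(D(\xi_1-\xi_2))$ have finite positive limits, and the three limiting vectors are parallel. Comparing $v^{(2)}$ with $v^{(3)}$ gives $b>0$. Hence $\mu_1>\mu_2>0$, and comparing $v^{(1)}$ with $v^{(3)}$ gives $\omega_1>\omega_2$. But then
$$\frac{a\omega_1}{b\omega_2}>\frac{\omega_1}{\omega_2}>\frac{1+\omega_1}{1+\omega_2},$$
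so $v^{(2)}$ and $v^{(3)}$ are not parallel.

*Case $a\to\infty$.* Then $\xi_1\to1$, $\omega_1\to0$ and $\mu_1/a\to1$. So $Ba$ is bounded and $\lim u_1>0$. If $\omega_2\to\infty$, then (10) gives $R_2\to0$, contradicting $R\cdot u=0$.

Otherwise $\xi_2(1-\xi_2)\to0$. Since $\xi_1-\xi_2=(u_1-u_2)/(BD)$ is bounded below, $\xi_2\to0$. Thus eventually $b<0$, and $u_2\le BD\xi_2\to0$. The limit of $u$ has $u_1>0\ge u_2$, so it is not parallel to the positive vector in (10). This is again a contradiction. ∎

**Proof of Proposition 3.3.** Since $u_1^*>u_2^*$, the minimum of $f$ over $\{u_1\le u_2\}$ lies on the diagonal. It equals $L_{\rm uni}$, because $p\tau_1+q\tau_2=p$.

Along $\Gamma_2$ the loss is below $L_{\rm uni}$, so $u_1>u_2$. Hence $B$ and $D$ never vanish, and they are positive, as at $\theta_c^1$. For $t\ge0$, $u$ stays in a compact convex sublevel set of $f$ inside $\{u_1>u_2\}$, on which $f$ is strongly convex.

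Put $\ell=f(u)-f(u^*)$. Lemma C.2 with $R=\nabla f(u)$ gives
$$\|\theta\|\,\|\nabla\mathcal L(\theta)\|\ge\nu'\sqrt\ell\tag{11}$$
for some $\nu'>0$. Therefore
$$\Big|\frac d{dt}\log\|\theta\|\Big|\le\frac{\|\nabla\mathcal L\|}{\|\theta\|}\le\frac{\|\nabla\mathcal L\|^2}{\nu'\sqrt\ell}=-\frac2{\nu'}\frac d{dt}\sqrt\ell.$$
So $\Gamma_2$ is bounded. Now (11) gives $\|\nabla\mathcal L\|^2\ge\rho\ell$ along the orbit. As in Step 2 of Appendix C.1, the orbit converges exponentially to a point with $u=u^*$, which gives the stated predictions. Finally, $u_1^*>u_2^*$ forces $\eta,B,D>0$ there, and $u_1^*>0$ gives $a_*>\mu_1>0$. ∎

**Proof of Theorem 3.4, part 1.** First let $\delta=0$, and suppose that $b_*\ge0$. Then $\xi_2\ge p$ at $\theta_c^2$, so
$$\mu_2\ge pa_*+qb_*\ge pa_*>p\mu_1.$$
This gives $u_2^*>pu_1^*$, contradicting $\lambda\ge\lambda_*$. Hence $b_*<0<a_*$.

Choose $t_-$ so negative that $a,b>0$, and $t_+$ so large that $b<0<a$. Since $\eta D>0$, the sign of $\xi_i-p$ is that of $\gamma_i$. The required strict inequalities therefore hold on $\Gamma_2$. Once the time shift is normalized, they persist for small $\delta$ by the continuity noted in Appendix C.1. Equation (3) transfers them to $\theta_\varepsilon$. ∎

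**Proof of Theorem 3.4, part 2.** In the coordinates $y=(a,b,B)$ and $\eta$, the flow is
$$\dot y=-\operatorname{diag}(1,1/n,d/n)\,\nabla_yf,\qquad\dot\eta=-2\eta\,\partial_\eta f.$$
Define the residuals
$$X=p-p\mathbb P_{11}-q\mathbb P_{21},\qquad Y=\lambda-(\mathbb P_{11}-\mathbb P_{21}).$$
Then $-df=X\,d(pu_1+qu_2)+pqY\,d(u_1-u_2)$.

The point $\theta_c^1$ does not depend on $\lambda$. Fix a small neighborhood of it. There $u_1-u_2$ and $\mathbb P_{11}-\mathbb P_{21}$ both equal $\eta$ times a smooth positive function. At $\eta=0$, the gradient $\nabla_y(p\mathbb P_{11}+q\mathbb P_{21})$ is a positive multiple of $\nabla_y(pu_1+qu_2)\ne0$. Hence
$$\begin{aligned}\dot y&=O(|X|+\eta|Y|),&\dot\eta&=\eta\,(k_1Y+O(|X|)),\\ \dot X&=-k_2X+O(\eta|Y|),&\dot Y&=O(\eta|X|+\eta|Y|).\end{aligned}$$
The functions $k_1,k_2$ lie between positive constants, and all constants are independent of $\lambda$.

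As $t\to-\infty$, we have $X\to0$, $Y\to\lambda$ and $\frac d{dt}\log(\eta Y)\to2\sigma_2>0$. Variation of constants then gives $|X|\le C\eta Y$ on an initial half-line. Fix a large $K_1$, and then take $\lambda$ small. We claim that the orbit stays in the neighborhood and satisfies
$$Y>0,\qquad|X|<K_1\eta Y\tag{12}$$
for all time. As long as this holds, $Y\le\lambda$ and $\eta\le C\lambda$. It follows that
$$\dot\eta\ge\eta Y/C,\qquad|\dot Y|\le C\eta Y,\qquad\Big|\frac d{dt}(\eta Y)\Big|\le C\lambda\eta Y,\qquad\|\dot y\|\le CK_1\dot\eta.$$
So $y$ moves by at most $CK_1\lambda$ in total, and $Y$ cannot vanish in finite time. If $|X|=K_1\eta Y$, then
$$\frac d{dt}(|X|-K_1\eta Y)\le(-k_2K_1+C+CK_1\lambda)\,\eta Y<0.$$
This proves the claim.

In the neighborhood, $a$, $b$ and $D$ are bounded below by positive constants. Hence $\frac d{dt}\log(\eta\gamma_iD)\ge\dot\eta\,(1/\eta-CK_1)>0$, and each $\xi_i$ increases strictly. ∎

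## Appendix D. Theoretical details in Sec. 3.4

### D.1 Proof of Proposition 3.5

If $\operatorname{rank}W_0\le1$, then $M=\gamma\beta^\top$ and $\Phi=\eta\gamma\gamma^\top$ for some $\gamma,\beta,\eta$. Since $\mathcal L<L_{\rm uni}$, the rows of $\mathbb A$ are not all equal. So $\eta\ne0$, and $\gamma$ takes $k\ge2$ distinct values $g_1,\dots,g_k$, on sets $I_1,\dots,I_k$.

By Rolle's theorem, a nonzero combination of $k$ distinct real exponentials has at most $k-1$ real zeros. Thus $(e^{\eta g_rg_s})_{r,s}$ is invertible, and the $k$ distinct rows of $\mathbb A$ are linearly independent.

Suppose that $G=\mathbb A^\top E=0$. Then $\sum_{i\in I_r}E_i=0$ for every $r$. The common prediction of the tokens in $I_r$ is therefore
$$j\mapsto\pi_j\Big(1-\lambda+\lambda\frac{\mathbf 1_{I_r}(j)}{\pi(I_r)}\Big).$$
Taking logarithms gives $\log\pi+w_r\mathbf 1_{I_r}\in\operatorname{span}(\beta,\mathbf 1)$, with numbers $w_r>0$.

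The $k-1$ differences $w_r\mathbf 1_{I_r}-w_1\mathbf 1_{I_1}$ are independent and lie in this span. The vector $\mathbf 1$ is independent of them, because the functional $\sum x_r\mathbf 1_{I_r}\mapsto\sum x_r/w_r$ vanishes on them and is positive on $\mathbf 1$. Hence $k=2$ and $\operatorname{span}(\beta,\mathbf 1)=\operatorname{span}(\mathbf 1_{I_1},\mathbf 1_{I_2})$. Then $\log\pi$ takes at most two values, a contradiction.

Now let $m\ge2$. Choose a unit vector $\alpha'$ with $W_0\alpha'=0$, and $x,y$ with $x^\top Gy\ne0$. Moving $W_1$ along $\alpha'y^\top$ leaves the loss constant. The mixed second derivative of this variation with the variation $x\alpha'^\top$ of $W_0$ is $-x^\top Gy$. So the Hessian has a negative eigenvalue.

Two published results finish the proof. A bounded gradient trajectory of a real analytic function converges to a critical point (Łojasiewicz, 1984). For a $C^1$ map with everywhere invertible differential, only a null set of points have iterates converging to a fixed point with an eigenvalue of modulus greater than one (Lee et al., 2019). Apply the latter to the time-one map of the flow. ∎

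### D.2 The landscape near $\theta_c^2$

Let $\Pi$ be the orthogonal projection onto $\mathcal Z$. On $V_\alpha$ near $\theta_c^2$, define
$$B=\beta_1-\frac1n\sum_{j\ge2}\beta_j,\qquad u=B\mu\in\mathbb R^d,\qquad\psi=\Pi\beta/B\in\mathcal Z.$$
Since $\beta-B(e_1+\psi)\in\mathbb R\mathbf 1$, the loss equals
$$f_\delta(u,\psi)=\sum_i\pi_i\Big[\log\sum_je^{u_i(e_1+\psi)_j}-u_iP_i(e_1+\psi)\Big].$$
Its gradients are
$$\nabla_uf_\delta=-E(e_1+\psi),\qquad\nabla_\psi f_\delta=-\Pi E^\top u.\tag{13}$$

For $\delta=0$, the map $\Psi_\delta:\theta\mapsto(u,\psi)$ is a submersion at $\theta_c^2$. Indeed, Lemma C.2 supplies all variations of $u$ with $u_2=\dots=u_d$. Moving $\gamma$ along $x\in\mathcal Z$ moves $u$ along $B\omega_2x$, and $\omega_2>0$. Moving $\beta$ along $y\in\mathcal Z$ moves $\psi$ along $y/B$.

Let $o=\Psi_0(\theta_c^2)=((u_1^*,u_2^*,\dots,u_2^*),0)$. At $o$ we have $E=\lambda\frac qn\Pi$, so $o$ is critical for $f_0$ by (13). By symmetry, the Hessian splits into a block on the two-group variations, which is positive definite, and a block on $(x,y)\in\mathcal Z\times\mathcal Z$.

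For $y\in\mathcal Z$ we have $\operatorname{Var}(\mathbb P_i^\top)y=\frac{1-\mathbb P_{i1}}ny$. Also $p(1-\tau_1)=q\tau$. Differentiating (13) then shows that the second block is the quadratic form
$$\frac qn\Big[\tau(1-\tau)\|x\|^2-2\lambda\,x^\top y+\big(\tau(u_1^*)^2+(1-\tau)(u_2^*)^2\big)\|y\|^2\Big].\tag{14}$$
It is positive definite if $\Delta>0$. It is nondegenerate and indefinite if $\Delta<0$.

In both cases the implicit function theorem gives a smooth family of nondegenerate critical points $o_\delta$ of $f_\delta$. Let $L_\delta=f_\delta(o_\delta)$. Since $\Psi_\delta$ is a submersion,
$$\rho\,|\mathcal L(v)-L_\delta|\le\|\nabla\mathcal L(v)\|^2\tag{15}$$
on a fixed neighborhood of $\theta_c^2$ in $V_\alpha$, uniformly for small $\delta$. If $\Delta>0$, then also $\mathcal L\ge L_\delta$ there, with equality exactly on $\Psi_\delta^{-1}(o_\delta)$.

Next, $\mu_i=\Lambda'(\eta\gamma_i)$, where $\Lambda(s)=\log\sum_j\pi_je^{s\gamma_j}$ is strictly convex. Since $\eta>0$, near $\theta_c^2$ we get
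$$\|\Pi\gamma\|\le C\|\Pi u\|.\tag{16}$$
On $\Psi_0^{-1}(o)$ it follows that $\mathbb A\Pi=0$ and $E\beta=0$. Thus, for $\delta=0$, the matrices $G$, $H$ and $S$ all vanish on this set.

### D.3 Proof of Theorem 3.6, part 1

**Step 1: convergence.** Fix a large time. For small $\delta$, continuity puts $\Gamma_2$ close to $\theta_c^2$ at that time. By (15) and the length bound in Appendix C.1, it converges exponentially to a point $\theta_c^2(\delta)\in\Psi_\delta^{-1}(o_\delta)$. The same argument shows that $\theta_c^2(\delta)\to\theta_c^2$ as $\delta\to0$.

At this point (13) gives $E\beta=0$, so $H=0$ and $G\beta=0$. Criticality gives $G^\top\gamma=0$. For small $\delta>0$, the vector $\pi(\delta)$ takes at least three values, so $G\ne0$ by Proposition 3.5. Hence $S_*=S(\theta_c^2(\delta))$ has extreme eigenvalues $\pm\sigma_3$, with $\sigma_3=\|G\|_{\rm op}>0$.

Apply Lemma 3.1 from time $T_2$, with $V=V_\alpha$ and $v=\Gamma_2$. Here $A(v)w=S(v)w$, and Lemma C.1 gives $w_0=\mathcal K_2\Pi_0\Xi^\perp$. We obtain $\Gamma_3$ and the stated approximation.

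**Step 2: the unstable component is nonzero.** Let $y_+$ be a top eigenvector of $S_*$. Then $S_*\mathcal Jy_+=-\sigma_3\mathcal Jy_+$. Since $S_*+\sigma_3I\succeq0$, the equation
$$\varphi(t)=\mathcal Jy_+-\int_t^\infty e^{(S_*+\sigma_3I)(t-s)}[S(\Gamma_2(s))-S_*]\,\varphi(s)\,ds$$
has a bounded solution for large $t$, by contraction. Then $y_-=e^{-\sigma_3t}\varphi$ extends to a nonzero solution of $\dot y=S(\Gamma_2)y$. The operator $U_\infty$ acts column by column, and conservation of $\mathcal J$ gives
$$y_+^\top U_\infty y=y_-(0)^\top\mathcal Jy\qquad\text{for all }y\in\mathbb R^N.$$
This functional vanishes at $z_2(0)$, because $z_2$ is bounded. If it also vanished on $\operatorname{ran}\mathcal K_2$, then (9) would make $y_-$ a multiple of $z_2$. That is impossible, since $y_-\to0$ while $z_2$ has a nonzero limit. So $U_\infty\mathcal K_2\ne0$.

The map $U_\infty\mathcal K_2$ is determined by $\Xi^\top y_1$ and $\Xi\alpha$. Condition on these, and choose a unit vector $\alpha'\perp\alpha$. Then $\Pi_0\Xi\alpha'$ is a standard Gaussian vector in $\ker S_0$. Hence $U_\infty w_0\ne0$ almost surely.

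Each nonzero column of $U_\infty w_0$ has the form $(x,y,0,0)$, with $Gy=\sigma_3x$ and $G^\top x=\sigma_3y$. So $x$ and $y$ are nonzero, $x\perp\gamma$ and $y\perp\beta$. Along $\Gamma_3$ we therefore have
$$W_0=\gamma\alpha^\top+e^{\sigma_3t}X+O(e^{2\sigma_3t}),\qquad X\ne0,\quad X\alpha=0,\quad\gamma^\top X=0,$$
with $\gamma$ evaluated at $\theta_c^2(\delta)$. Thus $e^{-\sigma_3t}s_2(W_0)\to\|X\|_{\rm op}>0$. The same argument applies to $W_1$.

**Step 3: the rate.** The derivative $(x,y)$ of $o_\delta$ at $\delta=0$ is linear in $c$ and equivariant under permutations of the rare tokens. So it lies in $\mathcal Z\times\mathcal Z$. At $o$, (13) gives $\partial_\delta\nabla_uf_\delta=0$ and
$$\partial_\delta\nabla_\psi f_\delta=-\big[\lambda u_2^*+(1-\lambda)(pu_1^*+qu_2^*)\big]c=-\bar uc.$$
By (14), $\tau(1-\tau)x=\lambda y$ and $\frac qn\Delta y=\bar uc$. Since $\mathbb A\mathbf 1=\mathbf 1$,
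$$\mathbf 1^\top G=\pi^\top-\sum_i\pi_i\mathbb P_i=\delta\Big(c-\frac qn\bar uy\Big)^\top+O(\delta^2)=\delta\Big(1-\frac{\bar u^2}\Delta\Big)c^\top+O(\delta^2).$$

By (16), $\Pi\gamma=O(\delta)$. For $j,k\ge2$, the difference $\mathbb A_{ij}-\mathbb A_{ik}$ is the value at $s=\eta\gamma_i$ of
$$(\pi_je^{s\gamma_j}-\pi_ke^{s\gamma_k})\,e^{-\Lambda(s)}.$$
This function is $O(\delta)$ in $C^1$ on bounded intervals. So $\mathbb A\Pi=O(\delta)$ and $\Pi\mathbb A\Pi=O(\delta^2)$. As $E=\lambda\frac qn\Pi+O(\delta)$, we get $\Pi G=(\mathbb A\Pi)^\top E=O(\delta^2)$.

Since $a_*\ne b_*$, the three quantities $\Pi G$, $\mathbf 1^\top G$ and $\gamma^\top G=0$ determine $G$:
$$G=\frac{\delta\,(1-\bar u^2/\Delta)}{a_*-b_*}\Big(-b_*,\frac{a_*}n,\dots,\frac{a_*}n\Big)^\top c^\top+o(\delta).$$
Taking the operator norm gives (4). ∎

### D.4 Proof of Theorem 3.6, part 2

Write $\theta_\varepsilon=v+w$, with $v\in V_\alpha$ and $w=\theta_\varepsilon^\perp$. Restart time at $T_2+K$, with $K$ so large that $v$ is in the neighborhood of (15). By Lemma C.1, $\|w(0)\|\le C\varepsilon$.

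Put $\ell=\mathcal L(v)-L_0$. Since $\Psi_0$ is a submersion and $o$ is a nondegenerate minimum, $v$ is within $C\sqrt\ell$ of $\Psi_0^{-1}(o)$, where $S=0$. Moreover $\theta_\varepsilon\theta_\varepsilon^\top=vv^\top+ww^\top$. Together with (6) and (15), this gives
$$\|S(\theta_\varepsilon)\|\le C(\sqrt\ell+\|w\|^2),\qquad\dot\ell\le-\frac\rho2\ell+C\|w\|^4.$$
As long as $\|w\|\le K_0\varepsilon$ and $v$ stays in the neighborhood, we get $\sqrt\ell\le C(e^{-\rho t/4}+K_0^2\varepsilon^2)$. Since $\dot w=S(\theta_\varepsilon)w$,
$$\|w(t)\|\le C\varepsilon\exp(CK_0^2\varepsilon^2t).$$
By (8), $\|v(t)-\Gamma_2(K+t)\|\le o(1)+CK_0^2\varepsilon^2t$. For large $K_0$ these bounds close the bootstrap on any interval of length $o(\varepsilon^{-2})$. The claim follows because $\Gamma_2\to\theta_c^2$. ∎

### D.5 Proof of Theorem 3.6, part 3

We choose a small radius $r$, then $r'\ll r$, and then $\delta_0$. By (3), Proposition 3.3, continuity in $\delta$ and Lemma C.1, the following holds with probability tending to one. There is an integer $k\le C_1\log(1/\varepsilon)$ such that
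$$\|\theta_\varepsilon(k)-\theta_c^2\|\le r',\qquad\text{and}\qquad\|\theta_\varepsilon\|\le R_0,\quad\|\theta_\varepsilon^\perp\|\le\varepsilon^{3/4}\quad\text{on }[0,k].$$
The constants $C_1,R_0$ are deterministic and independent of $r,r',\delta$.

**Step 1: the flow leaves the $r$-ball in logarithmic time.** By (14), for $\delta=0$ the matrix $J=-\nabla^2\mathcal L(\theta_c^2)$ has a positive top eigenvalue. Let $\Pi_+$ project onto its eigenspace. Choose $\nu_0>0$ below this eigenvalue and above all the others.

Consider two trajectories that stay within $2r$ of $\theta_c^2$ on $[0,t]$. Their difference satisfies $\dot x=(J+O(r+\delta))x$. For small $r$ and $\delta$, the quantity $Q=\|\Pi_+x\|^2-\|x-\Pi_+x\|^2$ therefore obeys $\dot Q\ge2\nu_0Q$. If $x(0)\in\operatorname{ran}\Pi_+$, this forces $\|x(0)\|\le4re^{-\nu_0t}$. By Fubini's theorem, the starting points of such trajectories form a set of volume $O(e^{-\nu_0t})$.

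As $\alpha$ and $\tilde\alpha$ vary, $\theta_c^2$ ranges over a compact set on which the Hessians are conjugate. Cover this set by finitely many $r$-balls centered on it. We obtain a deterministic set $\mathcal X_t$ of volume $O(e^{-\nu_0t})$. It contains every point whose trajectory stays for time $t$ within $r$ of some possible $\theta_c^2$.

The initial density is at most $\varepsilon^{-Nm}$. The time-$k$ map is injective, and by Liouville's formula its Jacobian is at least $e^{-Ck}$ along trajectories bounded by $R_0$. Summing over $k\le C_1\log(1/\varepsilon)$, the probability that such a trajectory lies in $\mathcal X_t$ at one of these times is $O(\varepsilon^{-C_2}e^{-\nu_0t})$.

So, with probability tending to one, the flow leaves the $r$-ball within a further time $C_3\log(1/\varepsilon)$. The constant $C_3=(C_2+1)/\nu_0$ is independent of $r$ and $\delta$.

**Step 2: no new direction appears.** In the ball, $\|S\|\le C(r+\delta)$, since $S(\theta_c^2)=0$ for $\delta=0$. Up to the exit time, for small $r$ and $\delta_0$,
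$$s_2(W_0)\le\|\theta_\varepsilon^\perp\|\le\varepsilon^{3/4-CC_3(r+\delta)}\le\sqrt\varepsilon.$$

**Step 3: the loss drops.** Put $\ell=\mathcal L(\theta_\varepsilon)-L_\delta$. By (6), (15) and Step 2,
$$\sqrt{\rho|\ell|}\le\|\dot\theta_\varepsilon\|+C\sqrt\varepsilon.$$
Recall that $\dot\ell=-\|\dot\theta_\varepsilon\|^2$. At each time, therefore, either $\|\dot\theta_\varepsilon\|\le C\sqrt\varepsilon$ or $\|\dot\theta_\varepsilon\|\le2|\dot\ell|/\sqrt{\rho|\ell|}$. Integrating from time $k$ to the exit gives
$$\frac r2\le o(1)+\frac4{\sqrt\rho}\Big(\sqrt{|\ell_{\rm in}|}+\sqrt{|\ell_{\rm out}|}\Big).$$
Here $|\ell_{\rm in}|\le C(r'+\delta)$. For small $r'$ and $\delta_0$ we conclude that $|\ell_{\rm out}|\ge\rho r^2/100>|\ell_{\rm in}|$. Since $\ell$ decreases, $\ell_{\rm out}\le-\rho r^2/100$.

For $\delta=0$, Gibbs' inequality shows that every predictor with $\mathbb P_2=\dots=\mathbb P_d$ has loss at least $L_0$, the loss of the predictor in Proposition 3.3. The loss is locally Lipschitz in $(\mathbb P,\delta)$, and $L_\delta=L_0+O(\delta)$. Hence, in the ball,
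$$\ell\ge-C\delta-C\max_{i,j\ge2}\|\mathbb P_i-\mathbb P_j\|.$$
For small $\delta_0$, the maximum at the exit time is therefore at least a constant $r_1>0$ independent of $\delta$ and $\varepsilon$. Take $C_0=C_1+C_3$. ∎
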